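\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[A logarithmic Maximum Principle]{A sharp logarithmic Maximum Principle for the stochastic sweeping process with noise transversal to a smooth boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the free endpoint Bolza problem for a diffusion normally reflected in a moving set. The control acts on both drift and diffusion, the control set need not be convex, and the data may be random. We assume that the boundary and the data are smooth, that the noise is transversal to the boundary along the optimal trajectory, and that the final cost has zero normal derivative. Under these assumptions Peng's general Maximum Principle can fail for every choice of the adjoint processes; our example has a random final cost. We prove the statement that replaces it: the controls which change the diffusion coefficient by less than $a$ increase the Hamiltonian, in the mean, by at most a constant times $a^2\log(1/a)$. This order is attained. The obstruction is the tangential part of the Lie brackets of the normal field with the noise fields. When it vanishes on the boundary, we prove Peng's principle with an explicit second order adjoint, and we find its boundary condition.
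\end{abstract}
\maketitle

\section{Introduction}
Moreau introduced the sweeping process to describe a point pushed by the boundary of a moving set $C(t)$. If the point is also subject to a controlled drift and a controlled noise, its motion obeys
\begin{equation}\label{SP}
dX_t\in -N_{C(t)}(X_t)+f(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x_0\in C(0),
\end{equation}
where $N_{C(t)}$ is the normal cone and $W$ is a Brownian motion. For a constant set this is the reflected diffusion of \cite{LS}. Well-posedness for moving sets is studied in \cite{BV,GKV,GSV}.

We look for necessary conditions for minimizers of a Bolza cost subject to \eqref{SP}, with no convexity of the control set $U$. Without the normal cone the answer is Peng's theorem \cite{Peng} (see also \cite{YZ}). If $\delta H_t(v)$ and $\delta\sigma_t(v)$ are the increments of the Hamiltonian and of $\sigma$ when the optimal control value is replaced by $v$, then
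\begin{equation}\label{Peng}
\delta H_t(v)+\tfrac12\tr\big(\delta\sigma_t(v)^\top P_t\,\delta\sigma_t(v)\big)\le0\qquad\text{for all }v\in U,
\end{equation}
where $P$ is a second order adjoint process. In particular, changing $\sigma$ by less than $a$ increases the Hamiltonian by at most $\frac12|P_t|a^2$.

We determine what becomes of this theorem under reflection. We assume that the data and $\partial C(t)$ are smooth, that the final cost has zero normal derivative, and that the noise is transversal to the boundary along the optimal trajectory. The noise may otherwise be degenerate, and $C(t)$ need not be convex. There are three results.
\begin{enumerate}
\item The first order adjoint exists and is unique. Changing $\sigma$ by less than $a$ increases the Hamiltonian, in the mean, by at most $Ka^2\log(1/a)$ (Theorem \ref{thm1}).
\item If the Lie brackets of the normal field with the columns of $\sigma$ are normal at the boundary, then \eqref{Peng} holds. The process $P$ is explicit and satisfies a boundary condition at each impact (Theorem \ref{thm2}).
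\item Without the bracket condition the logarithm cannot be removed, and \eqref{Peng} may fail whatever the adjoint processes are. The example is set in a half plane and has a random final cost (Theorem \ref{thm3}).
\end{enumerate}

Our starting point is the paper \cite{AC} of Arroud and Colombo on the case $\sigma=0$, which builds on \cite{BK}. There a pointing condition on $f$ makes the set of contact times an interval, on which the normal component of the adjoint vanishes almost everywhere. Transversal noise acts like an outward pointing field: a trajectory that reaches the boundary is pushed at once. For this reason the first order adjoint has the structure found in \cite{AC}. But the contact set now has gaps at all scales, and these produce the logarithm. Heuristically, of two trajectories at distance $\eps$, one reaches the boundary a time $l$ after the other with probability about $\eps/\sqrt l$. Meanwhile the bracket creates a tangential error $\eps\sqrt l$ in the linearization. So every dyadic scale $l\in(\eps^2,1)$ contributes $\eps^2$.

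The deterministic theory has since been freed from pointing conditions and extended to endpoint constraints, corners and free time, see \cite{dPFS,CZ,BRB}. Controlled reflected diffusions have mostly been treated by dynamic programming: see \cite{LT} for fixed domains, \cite{BQ} for random coefficients, and \cite{GSV} for \eqref{SP}. First derivatives of reflected flows were computed in \cite{Bu,An,Pi,LR}, and our variational equation is a version of theirs. Second derivatives of uncontrolled Neumann semigroups are studied in \cite{CTW}. We know of no published analogue of \eqref{Peng} for \eqref{SP}, nor of a published counterexample.

Several tools are borrowed. The exponential weights come from \cite{LS}, the penalization of the adjoint equation from \cite{Hsu}, and the $L^1$ bound on the penalty term from \cite{BK,AC}. Proposition \ref{propB} is a probabilistic counterpart of the double normal estimate for Neumann problems \cite{LT}. The main new steps are Proposition \ref{logest}, Lemma \ref{impact} and the example.

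Assumptions and results are stated in Section \ref{stat}. Sections \ref{dyn} to \ref{second} contain the proofs of the two principles, and Section \ref{Ex} contains the example.

\section{Preliminaries}
Let $W=(W^1,\dots,W^d)$ be a Brownian motion, $(\F_t)$ its augmented natural filtration, and $\E_t=\E[\,\cdot\,|\F_t]$. We set $W^0_t=t$. For a symmetric matrix $S$ we write $S[y]=\<Sy,y\>$. The symbol $\nabla$ refers to the state variable. Positive constants $c,K$ may change from line to line.

A random variable is $O(\eps)$ if its $L^k$ norm is at most $K_k\eps$ for every $k<\infty$. It is $o(1)$ if all these norms tend to zero; for an $O(1)$ quantity, convergence to zero in probability suffices. A continuous semimartingale is \emph{of order} $\eps$ if its initial value, the total variation of its finite variation part and the square root of its bracket are $O(\eps)$. By the H\"older and Burkholder--Davis--Gundy (BDG) inequalities, orders multiply under products and under integration.

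We refer to \cite{RY} for stochastic calculus. We will use the \emph{energy inequality}: a continuous adapted increasing process with $A_0=0$ and $\E_t[A_T-A_t]\le K$ satisfies $\E A_T^k\le k!K^k$. Part (i) of the next lemma is the balayage formula of Az\'ema and Yor, see \cite[Ch.~VI, \S4]{RY}.

\begin{lem}\label{bal}
Let $I$ be the zero set of a continuous adapted process, and let $Z$ be a continuous semimartingale vanishing on $I$.
\begin{enumerate}
\item[(i)] Set $\gamma_t=\sup\{s<t:s\in I\}$, with $\sup\emptyset=0$. If $k$ is continuous and adapted and $k_0=0$, then $k_{\gamma_t}Z_t=\int_0^tk_{\gamma_s}\,dZ_s$.
\item[(ii)] Almost surely, on every interval where $Z\ge0$, the restriction to $I$ of the finite variation part of $dZ$ is a nonnegative measure.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let first $k=a1_{(s,T]}$, with $a$ bounded and $\F_s$-measurable. Then $k_{\gamma_t}=a1_{\{t>\tau\}}$, where $\tau=\inf(I\cap(s,T])$, and the formula says that $Z_\tau=0$. The general case follows by uniform approximation with step processes.

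(ii) By Tanaka's formula for the negative part of $Z$, the process $\int1_{\{Z\le0\}}dZ$ is nondecreasing on such an interval, while $\int1_{\{Z<0\}}dZ$ is constant there. The martingale part of $Z$ does not charge $\{Z=0\}$, and this set contains $I$.
\end{proof}

\section{Standing assumptions and statement of the main results}\label{stat}
We always assume the following.
\begin{itemize}
\item[$(H_1)$:] $C(t)=\{x\in\R^n:\psi(t,x)\le0\}\ne\emptyset$ for $t\in[0,T]$, where:
\begin{itemize}
\item[$(H_{1.1})$:] $\psi$ with its $x$-derivatives up to order four, and $\partial_t\psi$ with its $x$-derivatives up to order two, are bounded and continuous; moreover $|\nabla\psi|=1$ on $\{|\psi|<\rho\}$ for some $\rho>0$;
\item[$(H_{1.2})$:] the sets $C(t)$ are bounded, or $C$ is a fixed half space.
\end{itemize}
\item[$(H_2)$:] $U$ is a separable metric space.
\item[$(H_3)$:] $f,\sigma^1,\dots,\sigma^d$ (with values in $\R^n$) and $\ell$ (real valued) are bounded functions of $(\omega,t,x,u)$, progressively measurable, continuous in $u$, and of class $C^3$ in $x$ with uniformly bounded derivatives.
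\item[$(H_4)$:] $h(\omega,x)$ is $\F_T$-measurable and of class $C^3$ in $x$, with $h(\omega,0)$ and the derivatives uniformly bounded, and $\<\nabla h,\nabla\psi(T,\cdot)\>=0$ on $\partial C(T)$.
\end{itemize}
Thus $\psi$ is the signed distance near the boundary. Following its gradient lines, we see that a bounded Lipschitz function which vanishes on $\partial C(t)$ is bounded by $K|\psi|$ on $C(t)$.

A control is \emph{admissible} if it is progressively measurable with values in $U$. \emph{Problem $(P)$} is to minimize
\[
J(u)=\E\Big[h(X_T)+\int_0^T\ell(t,X_t,u_t)\,dt\Big]
\]
over admissible controls, subject to
\begin{equation}\label{state}
dX_t=f(t,X_t,u_t)\,dt+\sum_{j=1}^d\sigma^j(t,X_t,u_t)\,dW^j_t-\nabla\psi(t,X_t)\,dL_t,\qquad X_0=x_0\in C(0).
\end{equation}
Here $X_t\in C(t)$, and $L$ is continuous, adapted and nondecreasing, starts from $0$, and grows only when $X_t\in\partial C(t)$. This equation has a unique strong solution. For bounded sets this is \cite[Theorem 4.1]{GSV}, which covers bounded Lipschitz random coefficients and Hausdorff continuous uniformly prox-regular sets, given a $C^{1,2}$ function (here $-\psi$) that decreases uniformly along outer normals. For a half space it follows from Skorokhod's formula by Picard iteration. We make no other use of $(H_{1.2})$.

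Let $u_*$ be a minimizer. From now on $(X,L)$ is its trajectory, and functions written without arguments are evaluated at $(t,X_t,u_*(t))$. Set
\[
r=-\psi,\qquad\nu=\nabla\psi,\qquad S=\nabla^2\psi,\qquad\Pi=\mathrm{Id}-\nu\otimes\nu,
\]
so that $|\nu|=1$ and $S\nu=0$ when $r<\rho$. Set also
\[
I_\partial=\{t:r_t=0\},\qquad I_0=[0,T]\setminus I_\partial,\qquad\tau_t=\inf(I_\partial\cap[t,T])\wedge T.
\]
An \emph{impact time} is a point of $I_\partial$ which is the right end of a component of $I_0$. In place of the pointing conditions of \cite{AC} we require, possibly after decreasing $\rho$, that for some $c_0>0$
\begin{equation}\label{M}\tag{$M$}
\sum_{j=1}^d\<\nu,\sigma^j\>^2\ge c_0\qquad\text{for a.e. }(t,\omega)\text{ with }r_t<\rho.
\end{equation}
The Hamiltonian is $H=\<p,f\>+\sum_{j=1}^d\<q^j,\sigma^j\>-\ell$. For $v\in U$ we write $\delta f_t(v)=f(t,X_t,v)-f(t,X_t,u_*(t))$. The increments $\delta\sigma_t(v)$ and $\delta H_t(v)$ are defined likewise, the latter with $(p,q)=(p_t,q_t)$.

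\begin{thm}\label{thm1}
Assume $(H_1)$--$(H_4)$ and let $u_*$ be a minimizer of $(P)$ satisfying \eqref{M}. There is a unique triple $(p,q,\mu)$, with $p$ bounded, continuous and adapted, $q$ progressive and square integrable, and $\mu$ real valued, continuous, adapted and of finite variation with $\mu_0=0$, which satisfies:

\smallskip
\noindent$\bullet$ (adjoint equation)
\begin{equation}\label{adj}
-dp=\nabla H\,dt-Sp\,dL-\nu\,d\mu-\sum_{j=1}^dq^j\,dW^j;
\end{equation}
$\bullet$ (transversality condition) $\quad-p_T=\nabla h(X_T)$;

\smallskip
\noindent$\bullet$ (contact conditions) $\quad d\mu$ is carried by $I_\partial$, and $\xi:=\<p,\nu\>$ vanishes on $I_\partial$.

\smallskip
\noindent For some $K$ and all $a\in(0,\frac12]$ this triple also satisfies:

\smallskip
\noindent$\bullet$ (maximality condition)
\begin{equation}\label{logMP}
\E\int_0^T\mathcal G_t(a)\,dt\le Ka^2\log\frac1a,\qquad\mathcal G_t(a):=\sup\{\delta H_t(v):v\in U,\ |\delta\sigma_t(v)|<a\}\ge0.
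\end{equation}
\end{thm}

\begin{rem}
For $0<\theta<2$ the process $\sum_{k\ge1}2^{\theta k}\mathcal G_t(2^{-k})$ is integrable. Hence there is an integrable $\Gamma$ such that, for a.e. $(t,\omega)$,
\[
\delta H_t(v)\le\Gamma_t\,|\delta\sigma_t(v)|^\theta\qquad\text{for all }v\in U.
\]
In particular $u_*$ maximizes $H$ if $\sigma$ is not controlled. If $U\subset\R^m$ is convex and the data are differentiable in $u$, any $\theta>1$ gives $\<\nabla_uH,v-u_*\>\le0$, which is the form of the maximality condition in \cite{AC}.
\end{rem}

The exponent $2$ is reached under the condition
\begin{equation}\label{B}\tag{$B$}
|\xi_t|\le Kr_t\qquad\text{for all }t,\text{ almost surely.}
\end{equation}
When it holds, we define at each impact time $s<T$
\[
\alpha_s^\pm=\limsup_{t\to s\pm,\ t\in I_0}\frac{\xi_t}{r_t},\qquad\alpha_s=\frac{\alpha^-_s+\alpha^+_s}2.
\]
Put $\sigma^0=f$ and let $B^j$ be the Jacobian of $\sigma^j$, $0\le j\le d$. The Lie bracket of the fields $\nabla\psi$ and $\sigma^j$ is $[\nu,\sigma^j]=B^j\nu-S\sigma^j$.

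\begin{thm}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, condition \eqref{B} holds if $q$ is bounded, and also if
\begin{equation}\label{Lie}
[\nabla\psi,\sigma^j]\ \text{ is parallel to }\nabla\psi\text{ on }\partial C(t),\quad\text{for all }\omega,t,u\text{ and }1\le j\le d.
\end{equation}
Whenever \eqref{B} holds, the symmetric matrix process $P$ defined in \eqref{defP} has a progressive version with the following properties.

\smallskip
\noindent$\bullet$ (second adjoint equation) For each $t\in(0,T)$, on $[t,\tau_t)$ and for suitable $Q^j$,
\[
-dP=\Big(B^{0\top}P+PB^0+\sum_{j=1}^d\big(B^{j\top}PB^j+B^{j\top}Q^j+Q^jB^j\big)+\nabla^2H\Big)ds-\sum_{j=1}^dQ^j\,dW^j.
\]
$\bullet$ (final and impact conditions) Let $\tau=\tau_t$. If $\tau=T$, then $-P_{T-}=\nabla^2h(X_T)$. If $\tau<T$, then
\begin{equation}\label{bc}
-P_{\tau-}\,\nu_\tau=S_\tau p_\tau+\alpha_\tau\nu_\tau.
\end{equation}
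$\bullet$ (maximality condition) Inequality \eqref{Peng} holds for a.e. $(t,\omega)$.
\end{thm}

Condition \eqref{Lie} always holds for $n=1$. It holds in a half space if the tangential components of $\sigma$ do not depend on the normal coordinate, and in a ball centered at $0$ if near the boundary each $\sigma^j$ is a linear field plus a radial one. To interpret \eqref{bc}, suppose that $p_t=-\nabla w(t,X_t)$, where $w$ is smooth and has zero normal derivative. Then $\alpha^\pm=\nabla^2w[\nu]$, and \eqref{bc} is the relation satisfied by $-\nabla^2w$ on the boundary.

\begin{thm}\label{thm3}
There is a problem in a half plane satisfying $(H_1)$--$(H_4)$, in which only $h$ is random, and a global minimizer satisfying \eqref{M}, with the following property. For all $t\in[0,1)$ and all $\omega$, whatever the values of $p_t$ and $q_t$, we have $\mathcal G_t(a)\ge ca^2\log(1/a)$ for small $a$. Hence \eqref{logMP} is sharp, and no matrix $P_t$ satisfies \eqref{Peng}.
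\end{thm}

\section{Results on the stochastic sweeping process}\label{dyn}
Define the functions $\beta^0=\partial_t\psi+\<\nabla\psi,f\>+\frac12\sum_{j\ge1}\nabla^2\psi[\sigma^j]$ and $\beta^j=\<\nabla\psi,\sigma^j\>$, $j\ge1$. By It\^o's formula,
\begin{equation}\label{dr}
dr=-\sum_{j=0}^d\beta^j\,dW^j+dL,\qquad d\Pi=\sum_{j=0}^d\Pi^j\,dW^j,
\end{equation}
with bounded $\Pi^j$. The second equation has no $dL$ term because $S\nu=0$ on $I_\partial$. The first one gives $\E_t[L_T-L_t]\le K$, and so $L_T=O(1)$, for any control. Skorokhod's lemma gives
\begin{equation}\label{Sko}
L_s-L_t=\max_{[t,s]}\,(L-L_t-r)_+ .
\end{equation}
Let $\varphi(r)=1-e^{-\kappa r}$, with $\kappa$ large. Treating $r<\rho$ by \eqref{M} and $r\ge\rho$ by boundedness, we find
\begin{equation}\label{barrier}
cr\le\varphi(r)\le Kr,\qquad\text{the $dt$ coefficient of $d\varphi(r)$ is at most }-c+K\varphi(r).
\end{equation}

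\begin{prop}\label{contact}
\emph{(i)} For each $t\in(0,T]$, $r_t>0$ a.s. In particular $I_\partial$ is Lebesgue negligible.

\emph{(ii)} If $\tau$ is a stopping time, then a.s. on $\{\tau<T,\ r_\tau=0\}$ we have $L_s>L_\tau$ for all $s>\tau$.

\emph{(iii)} A.s., for every $s\in I_0$ there is at most one $s'\in I_\partial\cap[0,s]$ with $L_{s'}=L_s$.
\end{prop}
\begin{proof}
(i) The process $r^2$ has no $dL$ term, and its drift is at least $c-Kr^2$. Hence $\E_sr_t^2\ge c(r_s^2+t-s)$ for $s<t$. By \eqref{Sko} and BDG, $\E_sr_t^4\le K(r_s^2+t-s)^2$. The Cauchy--Schwarz inequality now gives $\mathbb P(r_t>0\,|\,\F_s)\ge c$. Letting $s\uparrow t$ we obtain $1_{\{r_t>0\}}\ge c$.

(ii) Just after $\tau$, the process $r-L$ has bounded drift and uniformly nondegenerate diffusion. By a time change and the law of the iterated logarithm, it falls below its value at $\tau$ at times arbitrarily close to $\tau$. Since $r\ge0=r_\tau$, $L$ must increase.

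(iii) If $s'<s''$ are two such points and $t\in(s',s'')$ is rational, then $\tau_t\le s''<s$ and $L$ is constant on $[\tau_t,s]$. This contradicts (ii).
\end{proof}

We call an admissible control $u'$ a \emph{variation of size} $\eps\le\frac12$ if
\[
\int_0^T|\delta f_t(u'_t)|\,dt+\Big(\int_0^T|\delta\sigma_t(u'_t)|^2dt\Big)^{1/2}\le\eps\quad\text{a.s.}
\]
Let $X',L',r',\nu'$ correspond to $u'$. Condition \eqref{M} is not required for $u'$. Set
\[
\Delta=X'-X,\qquad V'=\Pi\Delta,\qquad\zeta'=r-r',\qquad\Lambda'=L'-L,\qquad M'=\zeta'+\Lambda'.
\]
With $\Sigma^j=\sigma^j(t,X',u')-\sigma^j$, equations \eqref{state} and \eqref{dr} give
\begin{equation}\label{dVM}
\begin{split}
dV'&=\sum_{j=0}^d(\Pi^j\Delta+\Pi\Sigma^j)\,dW^j+\sum_{j=1}^d\Pi^j\Sigma^j\,dt-\Pi\nu'\,dL',\\
dM'&=\sum_{j=0}^d\big(\beta^j(t,X',u')-\beta^j\big)\,dW^j.
\end{split}
\end{equation}
When $r'=0$, either $|\Delta|\ge c$, or $r<\rho$ and then $\Pi\nu=0$ and $\Pi S=S=S\Pi$. In both cases
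\begin{equation}\label{taylor}
|\Pi\nu'-SV'|\le K|\Delta|^2,\qquad|S\Delta-SV'|\le K|\Delta|^3\qquad\text{on }\{r'=0\}.
\end{equation}

\begin{prop}\label{stab}
For a variation of size $\eps$, the suprema of $|\Delta|$, $|\zeta'|$ and $|\Lambda'|$ are $O(\eps)$, the semimartingales $V'$ and $M'$ are of order $\eps$, and
\begin{equation}\label{mass}
\int_0^T(r\,dL'+r'\,dL)=O(\eps^2).
\end{equation}
\end{prop}
\begin{proof}
Taylor's formula for $\psi$ gives $\<\nu,\Delta\>\le K|\Delta|^2$ on $\{r=0\}$ and $-\<\nu',\Delta\>\le K|\Delta|^2$ on $\{r'=0\}$. So for large $\kappa$ the $dL$ and $dL'$ terms of $e^{-\kappa(r+r')}|\Delta|^2$ are nonpositive. Its drift is bounded by $K(|\Delta|^2+|\Delta||\delta f|+|\delta\sigma|^2)$, and its diffusion by $K(|\Delta|^2+|\Delta||\delta\sigma|)$. The inequalities of BDG, Young and Gronwall yield $\sup|\Delta|=O(\eps)$. The claims on $V',M',\zeta',\Lambda'$ follow from \eqref{dVM}, \eqref{taylor} and $|\zeta'|\le K|\Delta|$. Finally $\zeta'\,d\Lambda'=r\,dL'+r'\,dL$, so that
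\begin{equation}\label{itozeta}
2(r\,dL'+r'\,dL)=-d(\zeta'^2)+2\zeta'\,dM'+d\<M'\>.
\end{equation}
This proves \eqref{mass}.
\end{proof}

\section{Estimates and convergence for the adjoint vectors}
If $(p,q,\mu)$ solves \eqref{adj}, with $p$ bounded and $d\mu$ carried by $I_\partial$, then It\^o's formula for $\xi=\<p,\nu\>$ reads
\begin{equation}\label{dxi}
d\xi=-g\,dt+d\mu+\sum_{j=1}^dz^j\,dW^j,\qquad g=g^0+\sum_{j=1}^d\<q^j,[\nu,\sigma^j]\>,\qquad z^j=\<q^j,\nu\>+\<Sp,\sigma^j\>,
\end{equation}
where $g^0$ is affine in $p$ with bounded coefficients. By $(H_4)$, the transversality condition implies $|\xi_T|\le Kr_T$.

\begin{prop}\label{exist}
The triple $(p,q,\mu)$ of Theorem \ref{thm1} exists and is unique. Moreover $\int_0^T|q|^2dt$ and the total variation of $\mu$ are $O(1)$.
\end{prop}
\begin{proof}
\emph{Estimates.} For $k\in\mathbb N$, let $\Phi$ be the fundamental matrix of
\[
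dY=\sum_{j=0}^dB^jY\,dW^j-(S+k\,\nu\otimes\nu)Y\,dL.
\]
For large $\kappa$, independent of $k$, the $dL$ term of $e^{-\kappa r}|Y|^2$ is nonpositive. Hence $\E_t|\Phi_s\Phi_t^{-1}|^2\le K$ for $s\ge t$, and
\[
p^k_t=-\E_t\Big[(\Phi_T\Phi_t^{-1})^\top\nabla h+\int_t^T(\Phi_s\Phi_t^{-1})^\top\nabla\ell\,ds\Big]
\]
is bounded uniformly in $k$. By martingale representation it solves \eqref{adj}, with the right final value, for some $q^{(k)}$ and with $d\mu^k=k\xi^k\,dL$, where $\xi^k=\<p^k,\nu\>$. It\^o's formula for $|p^k|^2$ gives $\E_t\int_t^T|q^{(k)}|^2ds\le K$. Then \eqref{dxi} and Tanaka's formula for $|\xi^k|$ give $\E_t\int_t^Tk|\xi^k|\,dL\le K$. By the energy inequality, $\int|q^{(k)}|^2dt$ and $\int|d\mu^k|$ are $O(1)$ uniformly in $k$.

\emph{The normal component.} Solving the linear equation \eqref{dxi} for $\xi^k$ and using the Cauchy--Schwarz inequality, we get $|\xi^k|^2\le K\chi^k$, where
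\[
\chi^k_t=\E_t\Big[e^{-2k(L_T-L_t)}r_T+\int_t^Te^{-2k(L_s-L_t)}ds\Big].
\]
These processes are continuous and decrease with $k$. By Proposition \ref{contact}(ii), $\chi^k_\tau\to0$ a.s. on $\{r_\tau=0\}$, for every stopping time $\tau$. By the optional section theorem, almost surely $\chi^k\to0$ at all points of $I_\partial$. This set is compact, so Dini's theorem gives $\sup_{I_\partial}|\xi^k|=o(1)$.

\emph{Passing to the limit.} Denote by a bar the difference of two solutions of \eqref{adj} with the same final value. It\^o's formula for $e^{\kappa r+\kappa't}|\bar p|^2$, with $\kappa$ and then $\kappa'$ large, gives
\begin{equation}\label{cauchy}
|\bar p_t|^2+\E_t\int_t^T|\bar q|^2ds\le K\,\E_t\int_0^T|\bar\xi|\,|d\bar\mu|.
\end{equation}
For the solutions of indices $k$ and $m$, the last integral is $o(1)$ as $k,m\to\infty$. So $q^{(k)}$ converges in $L^2$ and, by Doob's inequality, $p^k$ converges uniformly in probability. By \eqref{dxi}, so does $\mu^k$. The limit has all the required properties, and the moment bounds follow from Fatou's lemma. For two triples satisfying the contact conditions the right side of \eqref{cauchy} vanishes, which proves uniqueness.
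\end{proof}

\begin{prop}\label{propB}
If $q$ is bounded or \eqref{Lie} holds, then \eqref{B} holds.
\end{prop}
\begin{proof}
Under \eqref{Lie} we have $|\Pi[\nu,\sigma^j]|\le Kr$. So in both cases \eqref{dxi} gives $|g|\le K(1+|z|+r|q|)$. Write $g=\tilde g+\<b,z\>$, with $b$ bounded and progressive and $|\tilde g|\le K(1+r|q|)$. Pass to the equivalent probability under which $W-\int b\,dt$ is a Brownian motion. The drift of $r$ remains bounded, so \eqref{barrier} holds for a larger $\kappa$. The drift of $\xi$ is now $-\tilde g$, and that of $r^2|p|^2$ is at least $r^2|q|^2-K(1+r|q|)$. Hence the drift of $r^2|p|^2\pm\xi$ is bounded below. For large $K_2$ and then $K_1$, the process
\[
\pm\xi_s+r_s^2|p_s|^2-K_1e^{K_2(T-s)}\varphi(r_s)
\]
is therefore a bounded submartingale on $[t,\tau_t]$. It is nonpositive at $\tau_t$, because $\xi=0$ on $I_\partial$ and $|\xi_T|\le Kr_T$. So it is nonpositive at $t$.
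\end{proof}

\section{Expansion of the cost and the logarithmic estimate}
For a variation of size $\eps$, define
\begin{align*}
\mathcal E&=\int_0^T(\xi\,dL'+r'\,d\mu),\\
\mathcal R&=\nabla^2h[\Delta_T]+\int_0^T\Big(-\nabla^2H[\Delta]\,dt+\nabla^3\psi(p,\Delta,\Delta)\,dL'+S[V']\,d\mu+2\<Sp,V'\>\,d\Lambda'\Big).
\end{align*}

\begin{lem}\label{expan}
We have $\mathcal R=O(\eps^2)$. If $u'=u_*$ outside a deterministic interval $I$, then
\[
\Big|J(u')-J(u_*)+\E\int_I\delta H_t(u'_t)\,dt-\E\big[\mathcal E+\tfrac12\mathcal R\big]\Big|\le K\eps^3+K\eps\Big(|I|\,\E\int_I(1+|q|^2)\,dt\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
The semimartingale $\phi'=\<Sp,V'\>$ is of order $\eps$. Hence $\int\phi'\,d\Lambda'=\phi'_T\Lambda'_T-\int\Lambda'\,d\phi'=O(\eps^2)$. The other terms of $\mathcal R$ are $O(\eps^2)$ by Propositions \ref{stab} and \ref{exist}.

Since $\xi\,dL=0$, It\^o's formula for $\<p,\Delta\>$ gives
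\begin{align*}
J(u')-J(u_*)&=\E\big[h(X'_T)-h(X_T)-\<\nabla h,\Delta_T\>\big]-\E\int_0^T\big(H(t,X',u')-H-\<\nabla H,\Delta\>\big)dt\\
&\quad+\E\int_0^T\big(\<p,\nu'\>\,dL'-\<Sp,\Delta\>\,dL-\<\nu,\Delta\>\,d\mu\big).
\end{align*}
Up to errors bounded by $K|\Delta|^3$, we have
\[
\<p,\nu'\>=\xi+\<Sp,\Delta\>+\tfrac12\nabla^3\psi(p,\Delta,\Delta),\qquad-\<\nu,\Delta\>=r'+\tfrac12S[\Delta]\quad\text{on }I_\partial.
\]
We may replace $S\Delta$ by $SV'$, exactly on $I_\partial$ and by \eqref{taylor} on $\{r'=0\}$. The $dt$ integrand equals $\delta H_t(u'_t)+\frac12\nabla^2H[\Delta]$, up to $K(1+|q|)|\Delta|^3$ outside $I$ and up to $K(1+|q|)(|\Delta|+|\Delta|^2)$ on $I$. Expanding $h$ and using the Cauchy--Schwarz inequality on $I$, we conclude.
\end{proof}

The only term that may exceed $\eps^2$ is $\mathcal E$.

\begin{prop}\label{logest}
For every variation of size $\eps$, $\ |\E\,\mathcal E|\le K\eps^2\log(1/\eps)$.
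\end{prop}
\begin{proof}
Let $\gamma$ be as in Lemma \ref{bal}, with $I=I_\partial$, and set
\[
e_t=L'_t+(r'-r-L')_{\gamma_t}.
\]
Either $r_{\gamma_t}=0$ or $\gamma_t=0$, so $e\ge0$. Since $L_t=L_{\gamma_t}$, we have $e_t=\Lambda'_t-\Lambda'_{\gamma_t}-\zeta'_{\gamma_t}$, so $\sup e=O(\eps)$. Also $e=r'$ on $I_\partial$, except at countably many points. By Lemma \ref{bal}(i), every continuous semimartingale $Z$ vanishing on $I_\partial$ satisfies
\begin{equation}\label{eZ}
e_tZ_t=\int_0^te\,dZ+\int_0^tZ\,dL'.
\end{equation}
We take expectations in \eqref{eZ} for four choices of $Z$. The stochastic integrals are martingales by the moment bounds already proved.

First let $Z=\varphi(r)$. The $dL$ and $dL'$ terms are bounded by $K(r'\,dL+r\,dL')$. By \eqref{barrier}, \eqref{mass} and Gronwall's lemma,
\begin{equation}\label{e1}
\E[e_Tr_T]+\E\int_0^Te\,dt\le K\eps^2.
\end{equation}

Next let $Z=\varphi_1(r)$, with $\varphi_1(r)=\int_0^r\log(1+s/\eps)\,ds$. Then $0\le\varphi_1'\le K\log(1/\eps)$ and $\varphi_1''=1/(r+\eps)$. The $dL$ and $dL'$ terms are nonnegative. Using \eqref{M} where $r<\rho$, and \eqref{e1} for all other terms, we obtain
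\begin{equation}\label{e2}
\E\int_0^T\frac e{r+\eps}\,dt\le K\eps^2\log\frac1\eps.
\end{equation}

Now let $Z=r|p|^2$. It has no $d\mu$ term, the $dL$ and $dL'$ terms in \eqref{eZ} are nonnegative, and its drift is at least $r|q|^2-K(1+|q|)$. Put $A=\E\int_0^Te|q|\,dt<\infty$. By \eqref{e1}, and since $\E\int e|q|^2dt\le K\eps$,
\[
\E\int_0^Te\,(r+\eps)|q|^2dt\le K(\eps^2+A).
\]
Together with \eqref{e2} and the Cauchy--Schwarz inequality, this gives $A^2\le K\eps^2\log(1/\eps)\,(\eps^2+A)$. Hence $A\le K\eps^2\log(1/\eps)$.

Finally let $Z=\xi$. By \eqref{dxi}, $\E\,\mathcal E=\E[e_T\xi_T]+\E\int_0^Teg\,dt$. Since $|\xi_T|\le Kr_T$ and $|g|\le K(1+|q|)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
It remains to prove \eqref{logMP}. Since $\mathcal G\le K(1+|q|)$, we may take $a$ small. Let $v$ be admissible with $|\delta\sigma_t(v_t)|<a$. Divide $[0,T]$ into $\lceil a^{-2}\rceil$ equal intervals $I$. The control equal to $v$ on $I$ and to $u_*$ elsewhere is a variation of size $Ka^2$. By optimality, Lemma \ref{expan} and Proposition \ref{logest},
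\[
\E\int_I\delta H_t(v_t)\,dt\le Ka^4\log\frac1a+Ka^2\Big(|I|\,\E\int_I(1+|q|^2)\,dt\Big)^{1/2}.
\]
Summing over $I$ and using the Cauchy--Schwarz inequality gives $\E\int_0^T\delta H_t(v_t)\,dt\le Ka^2\log(1/a)$.

Let $(v^i)$ be dense in $U$. Choose $v_t$ to maximize $\delta H_t$ among those of $u_*(t),v^1,\dots,v^m$ for which $|\delta\sigma_t|<a$. As $m\to\infty$, $\delta H_t(v_t)$ increases to $\mathcal G_t(a)$.
\end{proof}

\section{The second order adjoint}\label{second}
In this section \eqref{B} holds and $t\in(0,T)$ is fixed. Recall that $t,T\in I_0$ a.s. Apply Lemma \ref{bal}(ii) to $\theta r\pm\xi$ for all rational $\theta$. Since $I_\partial$ is negligible, we get, almost surely,
\begin{equation}\label{muL}
|d\mu|\le K\,dL,\qquad\text{and}\qquad d\mu\le\theta\,dL\ \text{ on every interval where }\xi\le\theta r\quad(\theta\in\R).
\end{equation}
In particular $\mathcal E=O(\eps^2)$, by \eqref{mass}.

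\subsection{The variational equation and the definition of $P$}
For $w$ continuous on $[t,T]$, let $(Dw)_s$ be the value of $w$ at the last point of $I_\partial\cap[t,s]$, and $0$ if this set is empty. Given $y\in\R^n$, consider on $[t,T]$ the linearization of \eqref{dVM}:
\begin{equation}\label{lin}
\begin{aligned}
dV&=\sum_{j=0}^d(\Pi^j+\Pi B^j)Y\,dW^j+\sum_{j=1}^d\Pi^jB^jY\,ds-SV\,dL,&\quad V_t&=\Pi_ty,\\
dM&=\sum_{j=0}^d\<\nabla\beta^j,Y\>\,dW^j,&M_t&=\<\nu_t,y\>,\\
\Lambda&=DM,\qquad\zeta=M-\Lambda,\qquad Y=V+\zeta\nu.
\end{aligned}
\end{equation}
The coefficients are nonanticipating functionals of $(V,M)$, Lipschitz for the supremum norm. Hence there is a unique solution \cite[Ch.~V, Theorem 7]{Pr}, and it is linear in $y$. Using $e^{-\kappa r}|V|^2$ as in Proposition \ref{stab}, we see that $V$ and $M$ are of order $|y|$.

Let $\Psi$ solve $d\Psi=\sum_{j=0}^dB^j\Psi\,dW^j$, $\Psi_t=\mathrm{Id}$. By It\^o's formula, $(\Pi\Psi y,\<\nu,\Psi y\>)$ solves \eqref{lin} up to $\tau_t$. Thus $Y=\Psi y$ on $[t,\tau_t)$. The process $\Lambda$ jumps only at impact times, by $\lambda_s:=\Lambda_s-\Lambda_{s-}=\zeta_{s-}$. Sums over $s$ below run over the impact times in $(t,T)$.

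\begin{lem}\label{squares}
$\displaystyle\sum_s\lambda_s^2=\zeta_t^2-\zeta_T^2+\int_t^T\big(2\zeta\,dM+d\<M\>\big)$. In particular this sum is $O(|y|^2)$.
\end{lem}
\begin{proof}
Fix $\eta>0$. Let $a_1=t$, let $b_i$ be the first zero of $r$ after $a_i$, and let $a_{i+1}$ be the first time after $b_i$ at which $r=\eta$. Let $\chi$ be the indicator of $\bigcup_i[a_i,b_i)$. On these intervals $d\zeta=dM$, so
\[
\int_t^T\chi\,\big(2\zeta\,dM+d\<M\>\big)=\sum_{b_i\le T}\lambda_{b_i}^2+\chi_T\zeta_T^2-\zeta_t^2-\sum_{a_{i+1}\le T}\zeta_{a_{i+1}}^2.
\]
As $\eta\downarrow0$, $\chi\to1$ on $I_0$ and the set $\{b_i\}$ increases to the set of impact times. Moreover $|\zeta_{a_{i+1}}|\le2\sup_{[b_i,a_{i+1}]}|M-M_{b_i}|$. By Doob's inequality, the expectation of the last sum is at most $K\,\E\int(1-\chi)|Y|^2ds$, which tends to $0$.
\end{proof}

The process $\Lambda$ need not have finite variation. For $\phi=\<Sp,V\>$ we therefore define $\int_t^T\phi\,d\Lambda:=\phi_T\Lambda_T-\int_t^T\Lambda\,d\phi$. We introduce the random quadratic forms
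\begin{align*}
\mathcal R_t(y)&=\nabla^2h[Y_T]+\int_t^T\Big(-\nabla^2H[Y]\,ds+\nabla^3\psi(p,V,V)\,dL+S[V]\,d\mu+2\phi\,d\Lambda\Big),\\
\mathcal Q_t(y)&=\mathcal R_t(y)+\sum_s\alpha_s\lambda_s^2,
\end{align*}
which are $O(|y|^2)$, and we define
\begin{equation}\label{defP}
P_t[y]=-\E_t\,\mathcal Q_t(y).
\end{equation}

\begin{prop}\label{eqP}
$P$ has a progressive version satisfying the second adjoint equation and the final and impact conditions of Theorem \ref{thm2}.
\end{prop}
\begin{proof}
On $\{t\le s<\tau_t\}$, uniqueness for \eqref{lin} gives $\mathcal Q_t(y)=\mathcal Q_s(\Psi_sy)-\int_t^s\nabla^2H[\Psi y]\,ds'$. So, on this event,
\begin{equation}\label{PPsi}
P_s[\Psi_sy]=-\E_s\mathcal Q_t(y)-\int_t^s\nabla^2H[\Psi y]\,ds'.
\end{equation}
The right side is continuous in $s$, and $\Psi$ is invertible. Hence these formulas, for rational $t$, define consistently a progressive version of $P$, which we set equal to $0$ on $I_\partial\cup\{0\}$. Martingale representation and It\^o's formula turn \eqref{PPsi} into the second adjoint equation. On $\{\tau_t=T\}$, letting $s\uparrow T$ gives the final condition.

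Let $\tau=\tau_t<T$. By \eqref{PPsi}, $-P_{\tau-}[w]$ is the $\F_\tau$-conditional expectation of the contribution of $[\tau,T]$ to $\mathcal Q_t(\Psi_\tau^{-1}w)$. For $w=\nu_\tau$, the solution of \eqref{lin} on $[\tau,T]$ is $V=Y=0$, $M=\Lambda=1$. So the associated bilinear form, evaluated at $(\nu_\tau,w)$, reduces to $\<S_\tau p_\tau,w\>+\alpha_\tau\<\nu_\tau,w\>$. This is $\F_\tau$-measurable, because the filtration is right continuous. This proves \eqref{bc}.
\end{proof}

\subsection{Passing to the limit along needle variations}
Let $v$ be admissible. Let $u'=v$ on $[t-\eps^2,t]$ and $u'=u_*$ elsewhere. This is a variation of size $K\eps$. Since $r_t>0$, with probability tending to one neither $X$ nor $X'$ touches the boundary during $[t-\eps^2,t]$. Hence $[0,t]$ contributes $o(1)$ to $\mathcal E/\eps^2$ and $\mathcal R/\eps^2$. On $[t,T]$ set
\[
(\hat\Delta,\hat V,\hat\zeta,\hat\Lambda)=\eps^{-1}(\Delta,V',\zeta',\Lambda'-\Lambda'_t),\qquad\hat M=\hat\zeta+\hat\Lambda.
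\]
We compare these processes with the solution of \eqref{lin} for $y=y_\eps:=\hat\Delta_t$, which is $\F_t$-measurable and $O(1)$.

\begin{lem}\label{conv}
As $\eps\to0$, $\sup|\hat V-V|+\sup|\hat M-M|=o(1)$. For every $s\in[t,T]$, $\hat\Lambda_s-\Lambda_s$ and $\hat\Delta_s-Y_s$ are $o(1)$. Moreover $\mathcal R/\eps^2=\mathcal R_t(y_\eps)+o(1)$.
\end{lem}
\begin{proof}
Let $N=L-L_t-r$. By \eqref{Sko} for both trajectories, $\hat\Lambda=D_\eps\hat M$, where
\[
(D_\eps w)_s=\eps^{-1}\Big(\max_{[t,s]}(N+\eps w)_+-\max_{[t,s]}N_+\Big).
\]
This is $1$-Lipschitz in $w|_{[t,s]}$ for the supremum norm. Let $s\in I_0$. If $I_\partial\cap[t,s]$ is empty, then $N<0$ on $[t,s]$. Otherwise, by Proposition \ref{contact}(ii) and (iii), the maximum of $N$ on $[t,s]$ is positive and is attained only at the last contact time. Therefore
\begin{equation}\label{danskin}
(D_\eps w)_s\to(Dw)_s\quad\text{for all }s\in I_0,\text{ uniformly for $w$ in compact sets.}
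\end{equation}
Since $y_\eps$ is bounded in probability, $\varrho_s:=|(D_\eps M)_s-\Lambda_s|$ is $o(1)$ for each $s$. Also $\sup\varrho=O(1)$. Taylor's formula gives $\hat\Delta=\hat V+\hat\zeta\nu+O(\eps)$ uniformly in time, and so
\begin{equation}\label{diffY}
|\hat\Lambda_s-\Lambda_s|+|\hat\Delta_s-Y_s|\le K\sup_{[t,s]}\big(|\hat V-V|+|\hat M-M|\big)+K\varrho_s+O(\eps).
\end{equation}

Now subtract \eqref{lin} from \eqref{dVM} divided by $\eps$, and use \eqref{taylor}. Integration by parts shows that $\int SV\,d(L'-L)=O(\eps)$ uniformly in time. So there are continuous adapted $R,R_1$, with suprema $O(\eps)$, and bounded matrices $A^j$, such that $\tilde V=\hat V-V-R$ and $\tilde M=\hat M-M-R_1$ start from zero and satisfy
\[
d\tilde V=\sum_{j=0}^dA^j(\hat\Delta-Y)\,dW^j-S(\tilde V+R)\,dL',\qquad d\tilde M=\sum_{j=0}^d\<\nabla\beta^j,\hat\Delta-Y\>\,dW^j.
\]
For large $\kappa$, the $dL'$ term of $e^{-\kappa r'}|\tilde V|^2$ is at most $K|R|^2dL'$. By BDG, \eqref{diffY} and Gronwall's lemma, for $k\ge4$,
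\[
\E\sup\big(|\tilde V|+|\tilde M|\big)^k\le K\eps^k+K\int_t^T\E\varrho_s^k\,ds\to0.
\]
With \eqref{diffY}, this proves the first two claims.

They give the convergence of the final term and of the $ds$ and $d\mu$ terms of $\mathcal R/\eps^2$. By \eqref{mass},
\begin{equation}\label{zetasmall}
\int_t^T|\hat\zeta|\,(dL+dL')=O(\eps).
\end{equation}
So in the $dL'$ term we may replace $\hat\Delta$ by $\hat V$, and then by $V$. We may then replace $dL'$ by $dL$, because $L'\to L$ uniformly and the integrand is a quadratic form in $y_\eps$ with continuous coefficients independent of $\eps$.

The remaining term is twice $\hat\phi_T\hat\Lambda_T-\int\hat\Lambda\,d\hat\phi$, where $\hat\phi=\<Sp,\hat V\>$. The product $\hat\phi_T\hat\Lambda_T$ and the $dW^j$ parts of the integral, $0\le j\le d$, converge by the first two claims. There is no $d\mu$ part, as $S\nu=0$ on $I_\partial$. Up to $O(\eps)$, the $dL$ and $dL'$ coefficients of $d\hat\phi$ are bounded continuous processes applied to $\hat V$. In these parts \eqref{zetasmall} lets us replace $\hat\Lambda$ by $\hat M$. We pass to the limit as before, and use $M=\Lambda$ on $I_\partial$.
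\end{proof}

\begin{lem}\label{impact}
$\displaystyle\frac{2\mathcal E}{\eps^2}\le\mathcal A(y_\eps)+o(1)$, where $\displaystyle\mathcal A(y)=\sum_{\lambda_s>0}\alpha_s^-\lambda_s^2+\sum_{\lambda_s<0}\alpha^+_s\lambda_s^2$.
\end{lem}
\begin{proof}
Consider on $[t,T]$ the nonnegative measures
\[
m^-=\frac{2r\,dL'}{\eps^2}=2(\hat\zeta)_+\frac{dL'}\eps,\qquad m^+=\frac{2r'\,dL}{\eps^2}=2(-\hat\zeta)_+\frac{dL}\eps.
\]
Up to $o(1)$, $2\mathcal E/\eps^2$ equals
\[
\hat{\mathcal E}=\int\frac\xi r\,dm^-+\int\frac{d\mu}{dL}\,dm^+,
\]
and both densities are bounded by $K$. By \eqref{itozeta} and Lemmas \ref{squares} and \ref{conv}, the total mass of $m^-+m^+$ is $\sum_s\lambda_s^2+o(1)$.

It suffices to prove that $(\hat{\mathcal E}-\mathcal A(y_\eps))_+1_{\{|y_\eps|\le R\}}\to0$ in probability, for each $R$. Passing to a subsequence, we may assume that $\sup|\hat M-M|$ and the error in the total mass tend to $0$ almost surely. Fix $\omega$. By compactness and the continuity of $\mathcal A$, we need only consider a further subsequence along which $y_\eps(\omega)\to y$. From now on $M,\Lambda,\lambda$ correspond to this $y$. Then $\hat M\to M$ uniformly, the total mass tends to $\sum_s\lambda_s^2$, and $\hat\Lambda\to\Lambda$ on $I_0$ by \eqref{danskin}.

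Let $s$ be an impact time and $\eta>0$. Choose $s_1<s<s_2$ arbitrarily close to $s$, with $[s_1,s)\subset I_0$ and $s_2\in I_0$, such that $|\hat M-M_s|\le\eta$ on $[s_1,s_2]$ for small $\eps$. Note that $M_s-\hat\Lambda_{s_1}\to\lambda_s$.

On $[s_1,s)$ we have $dL'/\eps=d\hat\Lambda$. Also $\hat\zeta_s\le0$, so $\hat\Lambda_s\ge M_s-\eta$. Hence
\[
m^-([s_1,s))\ge2\int_{s_1}^s(M_s-\eta-\hat\Lambda)_+\,d\hat\Lambda=(M_s-\eta-\hat\Lambda_{s_1})_+^2\to(\lambda_s-\eta)_+^2.
\]
Next, $m^+$ does not charge $[s_1,s]$, we have $dL/\eps\ge-d\hat\Lambda$, and $\Lambda_{s_2}\le M_s+\eta$. Hence
\[
m^+((s,s_2])\ge-2\int_{s_1}^{s_2}(\hat\Lambda-M_s-\eta)_+\,d\hat\Lambda\to(-\lambda_s-\eta)_+^2.
\]
So if $\lambda_s>0$, the lower limit of the $m^-$ mass of every left neighborhood of $s$ is at least $\lambda_s^2$. If $\lambda_s<0$, the same holds for $m^+$ and right neighborhoods.

Choose finitely many impact times, with $\lambda_s\neq0$, which account for all but $\eta$ of $\sum_s\lambda_s^2$. Attach to them disjoint one-sided neighborhoods, on the side just described, on which $\xi\le(\alpha_s^-+\eta)r$, respectively $\xi\le(\alpha_s^++\eta)r$. In the second case $d\mu/dL\le\alpha^+_s+\eta$ there, by \eqref{muL}. Since the total mass converges, all mass in excess of the above lower bounds is asymptotically at most $\eta$. Therefore
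\[
\limsup\hat{\mathcal E}\le\mathcal A(y)+K\eta\Big(1+\sum_s\lambda_s^2\Big),
\]
and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Propositions \ref{propB} and \ref{eqP}, only the maximality condition remains. Write $\delta\sigma_s=\delta\sigma_s(v_s)$ and $\delta H_s=\delta H_s(v_s)$. Let $t$ be a Lebesgue point of $s\mapsto\E\,\delta H_s$ and of the bounded map $s\mapsto\delta\sigma_s\in L^2(\Omega)$. By optimality and Lemmas \ref{expan}, \ref{conv} and \ref{impact},
\begin{equation}\label{almost}
2\,\E\,\delta H_t\le\liminf_{\eps\to0}\E\big[(\mathcal R_t+\mathcal A)(y_\eps)\big].
\end{equation}
Since $\E_{t-\eps^2}\,\delta\sigma_t\to\delta\sigma_t$ in $L^2$, we have
\[
y_\eps=\frac1\eps\int_{t-\eps^2}^t\delta\sigma_s\,dW_s+o(1)=\delta\sigma_t\,G_\eps+o(1),\qquad G_\eps=\frac{W_t-W_{t-\eps^2}}\eps.
\]
The function $(\mathcal R_t+\mathcal A)(\delta\sigma_t\,\cdot)$ is a square integrable random element of the separable space of continuous, positively $2$-homogeneous functions on $\R^d$. It can be approximated in $L^2$ by elements which depend only on the increments of $W$ outside a neighborhood of $t$. These are independent of $G_\eps$ for small $\eps$. So the right side of \eqref{almost} equals $\E[(\mathcal R_t+\mathcal A)(\delta\sigma_tG)]$, with $G$ standard Gaussian and independent of $\F_T$.

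The law of $G$ is symmetric, and the even part of $\mathcal R_t+\mathcal A$ is $\mathcal Q_t$. Thus
\[
\E\big[\delta H_t+\tfrac12\tr(\delta\sigma_t^\top P_t\,\delta\sigma_t)\big]\le0\qquad\text{for a.e. }t.
\]
Given $\bar v\in U$, take $v=\bar v$ where \eqref{Peng} fails for $\bar v$, and $v=u_*$ elsewhere. It follows that this set is negligible. Separability of $U$ and continuity in $\bar v$ finish the proof.
\end{proof}

\section{An example}\label{Ex}
We prove Theorem \ref{thm3}. Let $C=\{(x,y):x\ge0\}$, $d=2$, $T=3$ and $(x_0,y_0)=(1,0)$. Let $U=[-a_0,a_0]$, with $a_0$ small. Let $\chi$ be smooth, equal to $1$ on $U$ and supported in $[-2a_0,2a_0]$. The dynamics is
\[
\begin{aligned}
dx&=u\,\chi(x-1)\,dW^1,&\quad dy&=0&\quad&\text{on }[0,1),\\
dx&=dW^1+dL,&dy&=\tanh(x)\,dW^2&&\text{on }[1,3].
\end{aligned}
\]
The cost is
\[
J(u)=\E\Big[\Theta\,y_3-\frac{c_1}4\int_0^1u^2\log\frac1{|u|}\,dt\Big],
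\]
where the bounded random variable $\Theta$ and the constant $c_1>0$ are chosen below. Assumptions $(H_1)$--$(H_4)$ hold, and so does \eqref{M} for $u_*=0$. On $[1,3]$ the bracket $[\nu,\sigma^2]$ equals $(0,-1)$ at the boundary, so \eqref{Lie} fails.

\subsection{The final cost}
Let $w_s=1+W^1_s-W^1_1$ and $b_s=-\min_{[1,s]}w$, for $s\ge1$. If $x_1=1+\eta$, with $|\eta|<1$, Skorokhod's formula gives $x_s=x^\eta_s:=w_s+\max(\eta,b_s)$. Hence
\[
x^\eta_s-x^0_s=\eta1_{\{b_s<0\}}+R(\eta,b_s),\qquad|x_s^\eta-x_s^0|\le|\eta|,
\]
where $R(\eta,b)=|\eta-b|$ if $0\le b\le\eta$ or $\eta\le b<0$, and $R(\eta,b)=0$ otherwise.

Extend $W^1$ to all times. The excursions of $w$ above its running minimum, indexed by their level $b>-1$, form a Poisson point process \cite[Ch.~XII]{RY}. Levels and lengths have intensity $db\,dl/\sqrt{2\pi l^3}$. Call an excursion \emph{marked} if $|b|\le l\le1$. The number $\mathcal N$ of marked excursions has finite mean.

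Let $z_s=l^{-1/2}$ during a marked excursion of length $l$, and $z_s=0$ otherwise, so that $\int z^2ds=\mathcal N$. Let $\Omega_0$ be the event that $w$ reaches $-1$ by time $3$. Equivalently, the excursions with $|b|<1$ have total length at most $2$. Define
\[
\Theta=1_{\Omega_0}\,\sin\Big(\int_1^3z_s\,dW^2_s\Big).
\]
The integral is a Wiener integral conditionally on $W^1$. The variable $\Theta$ depends only on the increments of $W$ on $[1,3]$. Gaussian integration by parts, given $W^1$, yields
\[
F(\eta):=\E\Big[\Theta\int_1^3\tanh(x^\eta)\,dW^2\Big]=\E\Big[1_{\Omega_0}e^{-\mathcal N/2}\int_1^3z\tanh(x^\eta)\,ds\Big].
\]
Since $\int_1^3z\,ds\le\sqrt{2\mathcal N}$, Taylor's formula gives, for some constant $F_1$,
\[
F(\eta)-F(0)-F_1\eta\ge\E\Big[1_{\Omega_0}e^{-\mathcal N/2}\int_1^3z\,\tanh'(x^0)\,R(\eta,b_s)\,ds\Big]-K\eta^2.
\]

The last integral is a sum over marked excursions. By Mecke's formula \cite[Theorem 4.1]{LP}, the expectation is computed by adding one marked excursion to the process and integrating against its intensity. After the addition, $\Omega_0$ holds whenever the original total length is at most $1$, and this has positive probability. So the mean of the weight $1_{\Omega_0}e^{-\mathcal N/2}$ is bounded below, uniformly in the added excursion. By scaling, an excursion of length $l\le1$ has height at most $1$ with probability bounded below. In that case $x^0\le2$ during it, and it contributes at least $c\sqrt l\,R(\eta,b)$. Hence the expectation is at least
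\[
c\int R(\eta,b)\int_{|b|}^1\frac{dl}l\,db=c\,\Upsilon(\eta),\qquad\Upsilon(\eta):=\int_0^{|\eta|}(|\eta|-b)\log\frac1b\,db.
\]
On $(-1,1)$ the function $\Upsilon$ is even and convex, with $\Upsilon''(\eta)=\log(1/|\eta|)$ and $\Upsilon(\eta)\ge\frac12\eta^2\log(1/|\eta|)$. So we can fix $c_1>0$ and $a_0\in(0,\frac14)$ such that
\begin{equation}\label{Flog}
F(\eta)-F(0)-F_1\eta\ge c_1\Upsilon(\eta)\qquad\text{for }|\eta|\le2a_0.
\end{equation}

\subsection{Optimality of $u_*=0$}
For any admissible $u$, the process $\eta_t=x_t-1$ is a martingale on $[0,1]$, with $\eta_0=0$ and $|\eta_t|\le2a_0$. By independence of increments, $\E[\Theta y_3]=\E F(\eta_1)$. So \eqref{Flog} gives
\[
J(u)-J(0)\ge c_1\,\E\Upsilon(\eta_1)-\frac{c_1}4\,\E\int_0^1u^2\log\frac1{|u|}\,dt.
\]
By the It\^o--Tanaka and occupation formulas, $\E\Upsilon(\eta_1)=\frac12\E\int_0^1\log(1/|\eta_t|)\,u^2\chi(\eta_t)^2dt$. Where $|\eta_t|\le|u_t|$, we have $\chi(\eta_t)=1$ and $\log(1/|u_t|)\le\log(1/|\eta_t|)$. Where $|\eta_t|>|u_t|$, we have $\frac12u_t^2\log(1/|u_t|)\le\Upsilon(\eta_t)$. Since $\Upsilon(\eta_t)$ is a submartingale,
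\[
\frac12\,\E\int_0^1u^2\log\frac1{|u|}\,dt\le\E\Upsilon(\eta_1)+\int_0^1\E\Upsilon(\eta_t)\,dt\le2\,\E\Upsilon(\eta_1).
\]
Therefore $J(u)\ge J(0)$.

Along this minimizer, for $t<1$ and any $p_t,q_t$,
\[
|\delta\sigma_t(\pm v)|=|v|,\qquad\delta H_t(v)+\delta H_t(-v)=\frac{c_1}2\,v^2\log\frac1{|v|}.
\]
Thus $\mathcal G_t(a)\ge\frac{c_1}4a^2\log(1/a)$ for $a\le a_0$, and Theorem \ref{thm3} is proved. \qed

\section{Conclusions}
For a smooth moving set, transversal noise, and a final cost with zero normal derivative, the Maximum Principle for \eqref{SP} holds with the modulus $a^2\log(1/a)$, and in general with no smaller one. Peng's quadratic form of the principle is recovered under the bracket condition \eqref{Lie}, and more generally under \eqref{B}.

Condition \eqref{M} excludes contact without noise, so our results complement those of \cite{AC} and do not contain them. Corners, and final costs with nonzero normal derivative, are not treated. The example uses the randomness of $h$ in an essential way, and we do not know whether \eqref{Peng} can fail when all data are deterministic.

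\end{document}
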